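# An order barrier for total variation stable adjoints in optimal control of scalar conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone schemes combined with total variation diminishing Runge-Kutta (TVD-RK) methods have discrete adjoints whose total variation does not grow, but they are only first-order accurate in space. It is shown that this restriction is intrinsic. Consider a flux with $f''>0$ and an explicit conservative scheme with fixed stencil, whose small-amplitude limit at a constant state is dissipative and has a leading error term of order two or higher. Then the discrete adjoint satisfies no mesh-independent total variation estimate on any $L^\infty$ neighbourhood of that state, however large the constant. Only the initial datum is varied. The result includes odd-order schemes, which are stable for linear advection. For TVD-RK MUSCL schemes with an upwind flux and a piecewise smooth limiter, the estimate already fails for monotone controls near a non-sonic state. If the limiter exceeds minmod anywhere, the discrete gradient grows exponentially along a sequence of such controls as the mesh is refined.

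*2020 Mathematics Subject Classification.* 49M25, 65M12, 35L65.

*Key words and phrases.* Optimal control of PDEs, discrete adjoint, scalar conservation laws, order barrier, TVD Runge-Kutta methods.

## 1 Introduction

The model problem of this paper is

$$\min_u \int_{\mathbb R}G(x,y(x,T))\,dx\quad\text{subject to}\quad y_t+f(y)_x=0,\quad y(\cdot,0)=u,\tag{P}$$

where $f\in C^2$, $f''>0$, and $y$ is the entropy solution. The gradient of the objective is represented by the reversible solution $p$ of $p_t+f'(y)p_x=0$. The total variation of $p$ does not increase backward in time, even when the state contains shocks [BJ98, Ulb02]. In the discretize-then-optimize approach one needs the discrete counterpart

$$|p^0|_{TV}\le C\,|p^n|_{TV},\tag{1}$$

with $C$ independent of the mesh. This estimate provides the compactness in the convergence theory of discrete adjoints.

Hajian, Hintermüller and Ulbrich [HHU17, Theorem 4.4] proved that TVD-RK methods inherit (1), with $C=1$, from the forward Euler method. This covers the Lax-Friedrichs and Engquist-Osher fluxes for all bounded controls. Both are first-order accurate, so the high order of the time discretization brings no gain, as the experiments in [HHU17] confirm. The natural question is whether a scheme of high order in both space and time can satisfy (1).

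For $C=1$ the answer is classical. The scheme for the primitive of $y$ is then nonexpansive in the maximum norm. It is therefore order preserving [CT80], and so of first order [God59, HHL76]. For $C>1$, the linear theory suggests a positive answer: Thomée [Tho65] proved that linear schemes of odd order $r$ with dissipation of order $r+1$ are stable in the maximum norm, and these satisfy (1).

We show that the nonlinearity of $f$ removes this possibility. Section 2 describes the schemes, and Sections 3 and 4 contain the following results.

- **Theorem 3.1.** If the small-amplitude limit of a fixed-stencil scheme is dissipative and has a leading error term of order $r\ge2$, then (1) fails for every $C$ on every $L^\infty$ neighbourhood of the underlying constant state.
- **Theorem 4.1 and Corollary 4.3.** For $r=2$, and for all the TVD-RK MUSCL schemes of Section 2.3, (1) already fails on monotone controls of arbitrarily small variation.
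- **Theorem 4.2.** If the MUSCL limiter exceeds minmod somewhere, then the gradient of a fixed objective has $L^1$ norm at least $e^{c/h}$ at controls arbitrarily close to a constant.

The proof of Theorem 3.1 improves the constant in (1) until a contradiction appears. A stable scheme has an invariant $\Phi$ on periodic primitives, the analogue of Lax's invariant $\min\int^x y$ [Lax57]. High order and nonlinearity together force $\Phi$ to expand some distances by a fixed factor $q>1$ at arbitrarily long wavelengths. A short wave dies out before a much longer one has changed, so these factors multiply.

Convergence of discrete adjoints with shocks is known for monotone schemes, with added viscosity [GU10] or with corrected end data [SSUM19]. For differentiable schemes of even order, instability follows by linearizing at a constant state and applying [Tho65]. Theorem 4.1 extends that argument to schemes with limiters. We know of no earlier result that excludes $C>1$ for odd orders, or for limited schemes as a class.

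Thuburn and Haine [TH01] noted that scale-invariant nonoscillatory schemes of higher order have discontinuous Jacobians. Incorrect adjoints of flux-limited schemes at shocks were observed numerically in [FLSS16]. The mechanism behind Theorem 4.2, a nonlinear scheme selecting an unstable linear one, is related to the loss of accuracy of ENO schemes described in [RM90].

## 2 Numerical methods and adjoint calculus

### 2.1 Conservative schemes

Let $h$ be the mesh size and $k=\lambda h$ the time step, with $\lambda$ fixed. After eliminating inner stages, an explicit conservative scheme reads

$$y_j^{n+1}=y_j^n-(F_j^n-F_{j-1}^n),\qquad F_j^n=F(y^n_{j-K+1},\dots,y^n_{j+K}),\qquad y^0=u.\tag{2}$$

The flux $F$ is locally Lipschitz, independent of $h$, and satisfies $F(y,\dots,y)=\lambda f(y)$. We fix a state $y^*$ and set

$$\nu=\lambda f'(y^*),\qquad \mu=\tfrac12\lambda f''(y^*)>0.$$

We write $\|\cdot\|$ for the maximum norm and $\operatorname{osc}=\max-\min$. Three assumptions describe the scheme near $y^*$.

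**(A1) Small-amplitude limit.** There is a Lipschitz function $F_0$ with $F_0(av+c)=aF_0(v)+\nu c$ for all $a,c\in\mathbb R$, such that, as $v=(v_{-K+1},\dots,v_K)\to0$,

$$F(y^*+v)=\lambda f(y^*)+F_0(v)+\mu v_0^2+O(\|v\|\operatorname{osc}v)+o(\|v\|^2).$$

Thus $F_0$ is a flux for linear advection. It need not be linear.

**(A2) Dissipation.** Under the scheme with flux $F_0$, every periodic sequence converges to its mean.

For a smooth function $\Psi$ and $\delta>0$, the flux error of $F_0$ on the cell averages of $\Psi'$ is

$$e_\delta[\Psi](x)=F_0(v)-\frac{\Psi(x)-\Psi(x-\nu\delta)}{\delta},\qquad v_i=\frac{\Psi(x+i\delta)-\Psi(x+(i-1)\delta)}{\delta}.$$

**(A3) Order $r\ge2$.** There are an integer $r\ge2$ and a continuous function $E\not\equiv0$ on $\{b\in\mathbb R^r:b_1\ne0\}$ such that

$$\delta^{-r}e_\delta[\Psi](x)\to E[\Psi](x):=E\big(\Psi''(x),\dots,\Psi^{(r+1)}(x)\big)\qquad(\delta\to0).$$

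The convergence is uniform when $\Psi$ stays bounded in $C^\infty$, $x$ stays in a compact set, and $|\Psi''(x)|$ stays away from zero.

No accuracy is required at extrema of $\Psi'$, where limiters act. By (A1), adding an affine function to $\Psi$ does not change $e_\delta$, and

$$e_\delta[a\Psi(\omega\,\cdot)](x)=a\omega\,e_{\omega\delta}[\Psi](\omega x)\qquad(a\in\mathbb R,\ \omega>0).\tag{3}$$

Hence $E(ab)=aE(b)$ for $a\ne0$. For quadratic $\Psi$, (3) shows that $e_\delta$ is proportional to $\delta$. Since $r\ge2$, it must vanish, and so

$$E(b_1,0,\dots,0)=0.\tag{4}$$

In all proofs we normalize $y^*=0$ and $f(0)=0$.

### 2.2 Stability of the discrete adjoint

For finitely supported end data $p^n$, the discrete adjoint $p^0$ is the gradient of $u\mapsto\sum_jp_j^ny_j^n(u)$. This function is locally Lipschitz and depends on finitely many entries of $u$, so $p^0$ exists for almost all values of these entries.

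Let $\mathcal U_\rho=\{u:\|u-y^*\|\le\rho\}$, and let $\mathcal U_\rho^+$ consist of its nondecreasing elements.

**Definition 2.1.** The adjoint is *stable* on $\mathcal U\in\{\mathcal U_\rho,\mathcal U_\rho^+\}$ if there is a constant $C$ such that (1) holds for all $n$, all finitely supported $p^n$, and almost all $u\in\mathcal U$.

Since $n=T/(\lambda h)$, independence of $n$ means independence of the mesh.

It is convenient to work with primitives. If $y_j=Y_j-Y_{j-1}$, then (2) is obtained by differencing

$$(HY)_j=Y_j-F(y_{j-K+1},\dots,y_{j+K}),$$

which is a scheme for $Y_t+f(Y_x)=0$. The operator $H_0$ is defined in the same way from $F_0$. Both commute with index shifts and with the addition of constants.

**Lemma 2.2.** *If the adjoint is stable on $\mathcal U$, there is $C_0$ such that*

$$|(H^nY)_j-(H^nZ)_j|\le C_0\max_{|i-j|\le nK}|Y_i-Z_i|\tag{5}$$

*for all $n$ and $j$, whenever the differences of $Y$ and $Z$ in this window agree with elements of $\mathcal U$.*

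*Proof.* Let $p^n$ be the indicator of $\{j-L+1,\dots,j\}$ with $L=2nK+1$. Then $\sum_ip_i^ny_i^n=(H^nY)_j-(H^nY)_{j-L}$. The derivative of this expression with respect to $Y_i$ is $p_i^0-p_{i+1}^0$. Its two terms depend on disjoint sets of variables, so

$$\sum_i\Big|\frac{\partial(H^nY)_j}{\partial Y_i}\Big|\le|p^0|_{TV}\le2C$$

almost everywhere. The admissible windows form a convex set with nonempty interior, so (5) holds with $C_0=2C$. ∎

### 2.3 Examples

By a *TVD-RK MUSCL scheme* we mean the following. The limiter $\sigma(a,b)$ is Lipschitz, vanishes for $ab\le0$, and satisfies $\sigma(ta,tb)=t\sigma(a,b)$ for $t\in\mathbb R$. The function $\varphi(z)=\sigma(1,z)$ is piecewise $C^\infty$ with finitely many pieces, and satisfies the conditions of [Swe84]:

$$0\le\varphi(z)\le2\min(1,z)\quad(z\ge0),\qquad\varphi(1)=1.$$

We assume $\nu>0$ and $\nu\notin\mathbb Z$, and use an upwind flux such as that of Engquist-Osher or Godunov. Near $y^*$ the interface flux is then

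$$f\big(y_j+\tfrac12\sigma(y_j-y_{j-1},\,y_{j+1}-y_j)\big).$$

Time is discretized by an explicit TVD-RK method [SO88] of order at least two. Its stages are convex combinations of Euler steps, and we assume that these steps have Courant numbers less than $1/2$.

**Proposition 2.3.** *Assumptions (A1)–(A3) hold in the following cases.*

(a) *The flux $F$ is $C^\infty$ near $y^*$, $\nu\notin\mathbb Z$, and the linearized scheme has order at least two and an amplification factor of modulus less than one at all nonzero frequencies.*

(b) *The scheme is a TVD-RK MUSCL scheme. If $\varphi'(1-)\ne\varphi'(1+)$, then $r=2$.*

The proof is given in Appendix A. Case (a) includes Lax-Wendroff, the upwind-biased schemes, and WENO schemes with a fixed regularization parameter and a smooth flux splitting, at Courant numbers for which they are dissipative.

## 3 The order barrier

**Theorem 3.1.** *Let $f''(y^*)>0$ and let (A1)–(A3) hold. Then there is no $\rho>0$ for which the adjoint is stable on $\mathcal U_\rho$. In fact, (5) fails on $\mathcal U_\rho$ for every $C_0$.*

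For the rest of the proof, suppose that (5) holds on $\mathcal U_\rho$. Let $\mathcal P$ be the set of periodic sequences $Y$, of any period, with $|Y_j-Y_{j-1}|\le\rho$.

### 3.1 An invariant of the scheme

**Lemma 3.2.** *For $Y\in\mathcal P$, the sequence $H^nY$ converges to a constant $\Phi(Y)$. For each period $L$ there are $C_L$ and $\theta_L<1$ such that*

$$\|H^nY-\Phi(Y)\|\le C_L\theta_L^n\quad\text{for all $L$-periodic }Y\in\mathcal P.\tag{6}$$

*Proof.* We work with $L$-periodic sequences modulo constants, normed by $\operatorname{osc}$. By (A2), homogeneity and compactness of the unit sphere, there is $n_0$ such that every $Y$ satisfies $\operatorname{osc}H_0^nY\le\frac14\operatorname{osc}Y$ for some $1\le n\le n_0$. For these $n$, (A1) gives

$$H^nY=H_0^nY+O((\operatorname{osc}Y)^2).$$

Hence there is $\varepsilon>0$ such that $H$ halves any oscillation below $\varepsilon$ within $n_0$ steps. Such orbits decay at a uniform exponential rate. Since $\|HY-Y\|=O(\operatorname{osc}Y)$, they converge to a constant at the same rate.

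Let $\mathcal B$ be the set of $L$-periodic $Y\in\mathcal P$ with $\operatorname{osc}H^nY<\varepsilon$ for some $n$. It is relatively open and contains $0$. It is also closed, because for $Z\in\mathcal B$ estimate (5) gives

$$\limsup_n\operatorname{osc}H^nY\le2C_0\|Y-Z\|.$$

The $L$-periodic elements of $\mathcal P$ form a convex set, so they all lie in $\mathcal B$. Modulo constants this set is compact. The time needed to reach oscillation below $\varepsilon$ is therefore bounded, which proves (6). ∎

By (5), $\Phi$ is $C_0$-Lipschitz on $\mathcal P$. It is invariant under index shifts, and

$$\Phi(0)=0,\qquad\Phi(Y+c)=\Phi(Y)+c,\qquad\Phi(H^nY)=\Phi(Y)\ \text{ if }H^nY\in\mathcal P.$$

### 3.2 Long waves

For a smooth 1-periodic function $\Psi$ and a large integer $\ell$, define

$$\Psi^\ell_j=\ell^{1-r}\Psi(j/\ell).$$

At this amplitude, the nonlinearity and the truncation error have the same size. The functionals $\Psi\mapsto\ell^{r-1}\Phi(\Psi^\ell)$ are $C_0$-Lipschitz and vanish at $0$. A diagonal argument gives a sequence $\ell\to\infty$ along which

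$$\Phi_\infty(\Psi)=\lim\ell^{r-1}\Phi(\Psi^\ell)$$

exists for all smooth $\Psi$. From now on, $\ell$ runs through this sequence. The limit extends to a $C_0$-Lipschitz functional on continuous periodic functions, and it commutes with the addition of constants.

Call a smooth 1-periodic $\Psi$ a *profile* if $\Psi''$ has finitely many zeros and, near each zero $x_0$, $\Psi$ equals an affine function plus $c(x-x_0)^{2r+1}$ with $c\ne0$.

**Lemma 3.3.** *Let $\Psi$ be a profile, and set $E[\Psi]=0$ at the zeros of $\Psi''$. Then $E[\Psi]$ is continuous, and $\delta^{-r}e_\delta[\Psi]\to E[\Psi]$ uniformly.*

*Proof.* Away from the zeros this is (A3). Near a zero it suffices to consider $P(x)=x^{2r+1}$. By (3),

$$e_\delta[P](x)=|x|^{2r}e_{\delta/|x|}[P](\operatorname{sign}x)=\delta^{2r}e_1[P](x/\delta).$$

Fix a large $R$. Use the first expression and (A3) for $|x|\ge R\delta$, and the second for $|x|\le R\delta$. This gives $\delta^{-r}|e_\delta[P](x)|\le C(|x|+\delta)^r$, and both claims follow. ∎

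For a profile $\Psi$ we define the continuous function

$$N[\Psi]=\mu(\Psi')^2+E[\Psi].$$

**Lemma 3.4.** *For every profile $\Psi$,*

$$\Phi_\infty(\Psi-sN[\Psi])=\Phi_\infty(\Psi)+o(s)\qquad(s\downarrow0).$$

*Proof.* Given $\varepsilon>0$, choose a smooth periodic $\Gamma$ with $\|\Gamma-N[\Psi]\|\le\varepsilon$ that is constant near each zero of $\Psi''$. Put $\Psi_t=\Psi-t\Gamma$.

Near the zeros, $e_\delta[\Psi_t]=e_\delta[\Psi]$. Elsewhere, $|\Psi_t''|$ stays away from zero for small $t$. Hence, for sufficiently small $s$, Lemma 3.3 applies to $\Psi_t$ uniformly in $t\in[0,s]$, and $\|N[\Psi_t]-\Gamma\|\le2\varepsilon$.

Let $\tau=\ell^{-r-1}$ and $M=\lfloor s/\tau\rfloor$, and define

$$Z_j^m=\ell^{1-r}\Psi_{m\tau}\big((j-m\nu)/\ell\big),\qquad0\le m\le M.$$

The differences of $Z^m$ are $O(\ell^{-r})$, and their oscillation over a stencil is $O(\ell^{-r-1})$. With $t=m\tau$ and $x=(j-m\nu)/\ell$, assumption (A1) and Lemma 3.3 give

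$$(HZ^m)_j=\ell^{1-r}\Psi_t(x-\nu/\ell)-\ell^{-2r}\big(N[\Psi_t](x)+o(1)\big).$$

By definition,

$$Z_j^{m+1}=\ell^{1-r}\Psi_t(x-\nu/\ell)-\ell^{-2r}\big(\Gamma(x)+o(1)\big).$$

The errors are uniform in $j$ and $m$, and all these sequences belong to $\mathcal P$ for large $\ell$. Since $\Phi(HZ^m)=\Phi(Z^m)$, summing over $m$ yields

$$|\Phi(Z^M)-\Phi(Z^0)|\le C_0s\,\ell^{1-r}(2\varepsilon+o(1)).$$

Up to an index shift, $Z^M$ differs from $(\Psi_s)^\ell$ by $O(\ell^{-r})$. Therefore $|\Phi_\infty(\Psi-s\Gamma)-\Phi_\infty(\Psi)|\le2C_0\varepsilon s$. Replacing $\Gamma$ by $N[\Psi]$ adds at most $C_0\varepsilon s$. ∎

The next proposition combines $\mu>0$ with the high-order property (4).

**Proposition 3.5.** *There are smooth 1-periodic functions $\Psi_0\ne\Psi_1$ and a number $q>1$ with*

$$|\Phi_\infty(\Psi_1)-\Phi_\infty(\Psi_0)|=q\,\|\Psi_1-\Psi_0\|.\tag{7}$$

*Proof.* Otherwise $\Phi_\infty$ is 1-Lipschitz, and then it preserves order, as in [CT80]. Indeed, if $\Psi\le\tilde\Psi$ and $d=\|\tilde\Psi-\Psi\|$, then $\|\tilde\Psi-(\Psi+d)\|\le d$. Hence $\Phi_\infty(\tilde\Psi)\ge\Phi_\infty(\Psi+d)-d=\Phi_\infty(\Psi)$.

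*Step 1: a test profile.* Since $E$ is odd and nonzero, there is $b$ with $E(b)>0$. Choose a profile $\Theta$ whose only critical points modulo 1 are $0$ and $1/2$, with

$$\Theta(x)=-\tfrac12b_1x^2\ \text{ near }0,\qquad(\Theta'',\dots,\Theta^{(r+1)})(\tfrac12)=b.$$

To construct it, prescribe $\Theta'$ near $0$ and $1/2$. Join these pieces by two humps of opposite sign and equal area, each with a single critical point, near which it has the form $\text{const}+c(x-x_0)^{2r}$. Away from the integers, $\Theta$ has a fixed sign $\varsigma\in\{-1,1\}$.

There is $\kappa_0>0$ such that

$$N[\kappa\Theta]=\kappa^2\mu(\Theta')^2+\kappa E[\Theta]\ge|\Theta|\qquad\text{for all }\kappa\ge\kappa_0.\tag{8}$$

Near $0$, this holds because $E[\Theta]=0$ by (4) and $(\Theta')^2=2|b_1||\Theta|$. Near $1/2$, the function $E[\Theta]$ has a positive lower bound. On the remaining set, $(\Theta')^2$ has a positive lower bound.

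*Step 2: $\Phi_\infty$ is constant on large multiples of $\Theta$.* Let $m(\kappa)=\Phi_\infty(\kappa\Theta)$. For $\kappa\ge\kappa_0$ and $s>0$, (8) gives

$$\kappa\Theta-sN[\kappa\Theta]\le(\kappa-\varsigma s)\Theta\le\kappa\Theta.$$

By order preservation and Lemma 3.4, $m(\kappa-\varsigma s)=m(\kappa)+o(s)$. The Lipschitz function $m$ thus has derivative zero almost everywhere in $[\kappa_0,\infty)$, and so equals a constant $m_0$ there. Using order preservation once more, we obtain

$$\Phi_\infty(\omega\Theta)=m_0\quad\text{for every continuous periodic function }\omega\ge\kappa_0.\tag{9}$$

*Step 3: contradiction.* The profile $\tilde\Theta(x)=\Theta(\frac12)-\Theta(x+\frac12)$ has the same sign as $\Theta$. It vanishes only at the integers, and there exactly to second order. Hence $\tilde\Theta/\Theta$ extends to a positive continuous function.

Put $\Psi=\kappa\tilde\Theta$, with $\kappa$ so large that $\Psi/\Theta\ge\kappa_0+1$. By (9),

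$$\Phi_\infty(\Psi)=\Phi_\infty(\Psi-|\Theta|)=m_0.$$

On the other hand, $N[\Psi](0)=-\kappa E(b)=:-2c<0$. Near the integers we have $-N[\Psi]\ge c$, and elsewhere $|\Theta|$ has a positive lower bound. For small $s>0$ it follows that

$$\Psi-sN[\Psi]\ge\Psi-|\Theta|+cs\quad\text{everywhere}.$$

Therefore $\Phi_\infty(\Psi-sN[\Psi])\ge\Phi_\infty(\Psi)+cs$, which contradicts Lemma 3.4. ∎

### 3.3 Superposition of scales

*Proof of Theorem 3.1.* Let $\mathcal P^\circ$ consist of the $Y\in\mathcal P$ with $|Y_j-Y_{j-1}|<\rho$ for all $j$. Let $\Lambda$ be the best Lipschitz constant of $\Phi$ on this convex set, so that $1\le\Lambda\le C_0$. Take $\Psi_0,\Psi_1$ and $q$ from Proposition 3.5.

Some difference quotient of $\Phi$ on $\mathcal P^\circ$ exceeds $\Lambda/q$. Restricting $\Phi$ to the corresponding segment, we find $Y\in\mathcal P^\circ$ and a periodic $W$ with $\|W\|=1$ such that

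$$\Phi(Y+sW)=\Phi(Y)+\gamma s+o(s)\quad(s\to0),\qquad\gamma>\Lambda/q.\tag{10}$$

We keep $Y$ and $W$ fixed and modulate $W$ by a long wave. Set

$$A=\ell^{1-r},\qquad V^i=(\Psi_i)^\ell,\qquad X^i_j=Y_j+\gamma^{-1}V_j^iW_j\qquad(i=0,1).$$

Since $A\to0$, the sequences $X^i$ belong to $\mathcal P^\circ$ for large $\ell$. Moreover,

$$\|X^1-X^0\|\le\gamma^{-1}A\,\|\Psi_1-\Psi_0\|.\tag{11}$$

Let $n=\lfloor\sqrt\ell\rfloor$. Over a window of radius $nK$, the sequence $V^i$ varies by $O(An/\ell)=o(A)$. Applying (5), (6) and (10) in turn gives, uniformly in $j$,

$$\begin{aligned}(H^nX^i)_j&=\big(H^n(Y+\gamma^{-1}V_j^i\,W)\big)_j+o(A)\\&=\Phi(Y+\gamma^{-1}V_j^i\,W)+o(A)\\&=\Phi(Y)+V_j^i+o(A).\end{aligned}$$

Here $V_j^i$ is a scalar. Thus (6) is applied only with the fixed common period $L$ of $Y$ and $W$, and $\theta_L^n=o(A)$.

In particular, $H^nX^i\in\mathcal P$ for large $\ell$. Invariance and Lipschitz continuity of $\Phi$ give

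$$\Phi(X^i)=\Phi(Y)+\Phi(V^i)+o(A)=\Phi(Y)+A\,\Phi_\infty(\Psi_i)+o(A).$$

Together with (7) and (11), this implies $\Lambda\ge\gamma q$. But $\gamma q>\Lambda$ by (10). Hence (5) cannot hold, and Lemma 2.2 completes the proof. ∎

**Remark 3.6.** A violation of (1) involves finitely many cells and steps. On every sufficiently fine mesh it therefore fits into any prescribed interval and time horizon, so restricting the support of the controls does not avoid it.

Estimate (5) also passes to locally uniform limits of fluxes $F_h$ with a fixed stencil. The barrier therefore applies to mesh-dependent schemes whose limit as $h\to0$ satisfies (A1)–(A3), when (1) is required for all $nk\le T$. This includes limiters smoothed on a scale that vanishes with $h$.

**Remark 3.7.** Neither main hypothesis can be dropped. The theorem is false for $r=1$ by [HHU17], and false for linear $f$ by [Tho65].

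## 4 Monotone controls

The controls in Section 3 have small amplitude, but their total variation is not bounded. This section gives two further mechanisms that act on monotone controls, and hence within $BV$-bounded admissible sets such as that of [HHU17]. Neither uses $\mu>0$.

### 4.1 Schemes of order two

**Theorem 4.1.** *If (A1) and (A3) hold with $r=2$, then there is no $\rho>0$ for which the adjoint is stable on $\mathcal U_\rho^+$.*

*Proof.* Suppose it is stable. Since $\varepsilon^{-1}H(\varepsilon\,\cdot)\to H_0$ locally uniformly, (5) holds for $H_0$ and all sequences that are convex in the window.

By (3), $E(b_1,b_2)=|b_2|E(1,\operatorname{sign}b_2)$ for $b_1>0$. Choose $\varsigma=\pm1$ with $c:=\varsigma E(1,\varsigma)\ne0$. Let $U$ solve $U_s+cU_{xxx}=0$ with Schwartz initial data. For $B>\sup_{0\le s\le1}\|U_{xxx}\|$, set

$$\Psi(s,x)=\tfrac12Mx^2+\varsigma B\big(\tfrac16x^3-cs\big)+U(s,x),\qquad Y_j^m=\Psi\big(m\delta^3,(j-m\nu)\delta\big).$$

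Then $\Psi_s=-c\Psi_{xxx}$, and $\Psi_{xxx}$ has sign $\varsigma$.

Fix $\delta$ and $n=\lfloor\delta^{-3}\rfloor$, and consider the finite domain of dependence of the index $j=\lfloor n\nu\rfloor$ at step $n$. Replacing $\Psi$ by its cubic Taylor polynomial changes $e_\delta$ by $O(\delta^3)$, independently of $M$. By (3) and (A3), the flux error of that polynomial tends to $\delta^2c\Psi_{xxx}$ as $M\to\infty$. For large $M$ we therefore have, throughout this domain,

$$H_0Y^m-Y^{m+1}=O(\delta^4),$$

and both sequences are convex there. Telescoping with (5) gives $(H_0^nY^0)_j=Y_j^n+O(\delta)$.

The same holds with $U$ replaced by $0$. Subtracting, applying (5) and letting $\delta\to0$ yields

$$|U(1,0)|\le C_0\|U(0,\cdot)\|$$

for all Schwartz data. The Airy function would then be absolutely integrable, which it is not. ∎

### 4.2 Exponential growth for MUSCL schemes

Let $G(x,\cdot)\in C^1$, and let $G$ vanish for $x$ outside a bounded interval. Assume that $p_T=G_y(\cdot,y^*)$ is continuous and not identically zero. With $nk=T$, the discrete objective is

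$$J_h(u)=h\sum_jG(jh,y_j^n).$$

Its gradient is the adjoint $p^0$ for the end data $p_j^n=G_y(jh,y_j^n)$.

**Theorem 4.2.** *Consider a TVD-RK MUSCL scheme with $\varphi(z)>\min(1,z)$ for some $z>0$. There is $c>0$ with the following property. For all sufficiently small $h$ and all $\rho>0$, there is a nonempty relatively open set of controls in $\mathcal U_\rho^+$ on which $J_h$ is continuously differentiable and*

$$h\sum_j|p_j^0|\ge e^{c/h}.$$

This applies to the van Leer, van Albada, monotonized central, Koren and superbee limiters.

*Proof. Step 1: an antidiffusive ratio.* Put

$$d(z)=\varphi(z)+(1-z)\varphi'(z),\qquad Q(z)=\frac{\varphi(z)-1}{z-1},$$

so that $Q'=(1-d)/(z-1)^2$. If $d\le1$ almost everywhere, then $Q$ is nondecreasing on $(0,1)$ and on $(1,\infty)$. Since $Q(0)=1$ and $Q(\infty)=0$, this would force $\varphi\le\min(1,z)$. Hence there is a positive $z\ne1$, near which $\varphi$ is smooth, with $d(z)>1$.

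*Step 2: linearization on a geometric sequence.* For linear advection, an Euler step has the form (12) of Appendix A. On the sequence $(z^j)$, the coefficient $c_j$ does not depend on $j$, and the step multiplies the sequence by $1-c_j+c_j/z>0$. Every stage is therefore a positive multiple of $(z^j)$.

The Jacobian of a full step is thus one fixed convolution $\mathcal A$. If $R$ is the stability polynomial of the RK method, its symbol is $g(\theta)=R(-\nu s(\theta))$, where

$$s(\theta)=(1-e^{-i\theta})\Big(1+\tfrac12\sigma_a(1-e^{-i\theta})+\tfrac12\sigma_b(e^{i\theta}-1)\Big).$$

The partial derivatives of $\sigma$ are taken at $(1,z)$ and satisfy $\sigma_a+\sigma_b=d(z)$. Hence $s=i\theta+\frac12(1-d(z))\theta^2+O(\theta^3)$. Since $R(\xi)=e^\xi+O(\xi^3)$,

$$\log|g(\theta)|=\tfrac12\nu(d(z)-1)\theta^2+O(\theta^3).$$

So $|g|\ge e^\gamma$ on some arc $I$, with $\gamma>0$.

On the finitely many relevant cells, take $u_j=\varepsilon\operatorname{sign}(z-1)z^j$, and extend it by constants. As $\varepsilon\downarrow0$ with $h$ fixed, all relevant slope ratios tend to $z$. Thus $J_h$ is $C^1$ near $u$, and $p^0$ tends to $(\mathcal A^\top)^n(p_T(jh))_j$.

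*Step 3: the end data excite the unstable frequencies.* Let $x_0=\min\operatorname{supp}p_T$ and $j_0=\lceil x_0/h\rceil$. The polynomial

$$P_h(\zeta)=h\sum_{j\ge j_0}p_T(jh)\zeta^{j-j_0}$$

is bounded on the unit disc by a constant $C_1$ independent of $h$. For $\eta>0$,

$$P_h(e^{-\eta h})\to\mathcal L(\eta)=\int p_T(x)e^{-\eta(x-x_0)}\,dx\qquad(h\to0).$$

For small $h$, the harmonic measure of $I$ seen from $e^{-\eta h}$ is at least $c_1\eta h$, where $c_1>0$ depends only on $I$. Subharmonicity gives

$$\log\frac{\max_I|P_h|}{C_1}\ge\frac1{c_1\eta h}\log\frac{|P_h(e^{-\eta h})|}{C_1}.$$

By the theorem on bounded moments [Yos80, Section VI.5], a bound $\mathcal L(\eta)=O(e^{-a\eta})$ with $a>0$ would imply $p_T=0$ on $[x_0,x_0+a]$. Hence $\limsup_{\eta\to\infty}\eta^{-1}\log|\mathcal L(\eta)|=0$. Recalling that $n=T/(\lambda h)$, we can fix $\eta$ so that $\max_I|P_h|\ge C_1e^{-\gamma n/2}$ for all small $h$.

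The limit of $h\sum_j|p_j^0|$ as $\varepsilon\downarrow0$ is therefore at least

$$\max_I|g|^n|P_h|\ge C_1e^{\gamma n/2}.$$

The claim follows by continuity. ∎

**Corollary 4.3.** *No TVD-RK MUSCL scheme in the sense of Section 2.3 has a stable adjoint on $\mathcal U_\rho^+$, for any $\rho>0$.*

*Proof.* Suppose first that $\varphi$ exceeds $\min(1,z)$ somewhere. Apply Theorem 4.2 with $G=p_T(x)y$ and $0\ne p_T\in C_c^\infty$. Then $|p^n|_{TV}$ is bounded. Since $p^0$ is supported on $O(1/h)$ cells, $|p^0|_{TV}$ is unbounded.

Otherwise $\varphi'(1-)\ge1$ and $\varphi'(1+)\le0$. Proposition 2.3 gives $r=2$, and Theorem 4.1 applies. ∎

## 5 Conclusion

For a genuinely nonlinear flux and dissipative schemes with fixed stencil, a total variation estimate for the adjoint that is uniform over bounded controls cannot be extended beyond first order. Allowing a larger constant does not help. The same argument shows that these high-order schemes for $Y_t+f(Y_x)=0$ do not depend on their data in a uniformly Lipschitz way in the maximum norm. For MUSCL schemes, a TVD state is compatible with an exponentially large exact gradient.

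These statements concern uniform stability in exact arithmetic, and they do not exclude convergence at an individual control. Theorem 3.1 gives no growth rate. We have not determined whether, for general schemes with $r\ge3$, it extends to $BV$-bounded controls or to the maximum norm of the adjoint.

## A Proof of Proposition 2.3

*Assumption (A1).* In case (a), this follows from Taylor's formula and consistency, with $F_0$ linear.

In case (b), let $F_0$ be the flux of the same scheme for the linear flux $f'(0)y$. The flux $F$ is a combination of stage fluxes with weights summing to one. Every stage and interface value is $v_0+O(\operatorname{osc}v)$. Moreover,

$$f(a)-f(b)-f'(0)(a-b)=O\big((|a|+|b|)|a-b|\big).$$

By induction and the Lipschitz continuity of $\sigma$, the stages of the two schemes differ by $O(\|v\|\operatorname{osc}v)$. Expanding $f$ in each stage flux gives (A1).

*Assumption (A2).* Case (a) follows by Fourier expansion.

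In case (b), both limited slopes in the update of cell $j$ are multiples of $y_j-y_{j-1}$, with factors in $[0,2]$. An Euler step with Courant number $\nu'<1/2$ therefore has the form

$$y_j\mapsto y_j-c_j(y_j-y_{j-1}),\qquad0\le c_j\le2\nu'<1.\tag{12}$$

The maximum of a periodic solution cannot increase, and its minimum cannot decrease. Along an orbit in the $\omega$-limit set they are constants $M$ and $m$.

By (12), a cell has value $M$ after a step only if it had value $M$ before the step and in every stage entering it. Hence some cell has value $M$ at all times and stages. Its limited slope is zero, so the flux through its right face is $\nu M$. In the same way, some face always carries the flux $\nu m$. The sum of the values between these two faces changes by $\nu(M-m)$ in each step, always in the same direction. This sum is bounded, so $M=m$.

*Assumption (A3), smooth case.* By oddness it suffices to treat $b_1>0$, where $b_q=\Psi^{(q+1)}(x)$. Let $m^q$ be the vector of averages of $\xi^q/q!$ over the cells $[i-1,i]$.

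Suppose that $F_0$ is smooth near $m^1$. This holds in case (a). It also holds in case (b) if $\varphi$ is smooth at 1, because all stages of affine data are affine with the same slope. By homogeneity,

$$F_0(v)=\nu\Psi'(x)+\delta F_0(b_1m^1+\delta b_2m^2+\cdots).$$

Taylor's formula gives an asymptotic expansion $e_\delta\sim\sum_{q\ge1}\delta^qE_q(b_1,\dots,b_q)$, with smooth coefficients and the required uniformity. We have $E_1=0$, since the flux is exact on affine data. In case (b), this uses $\varphi(1)=1$ and the second-order condition of the RK method.

The derivative $\partial E_q/\partial b_q$ is the error of the linear flux $DF_0(m^1)$ on $\xi^q/q!$. If all $E_q$ vanished, this linear flux would be exact for every polynomial $\Psi$. That is impossible: for $\Psi(\xi)=\prod_{|i|\le K}(\xi-i)$, all cell averages in the stencil vanish, whereas $\Psi(0)-\Psi(-\nu)\ne0$. The first nonzero $E_q$ gives (A3).

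*Assumption (A3), nonsmooth limiter.* If $\varphi$ is not smooth at 1, write

$$\varphi(z)=\tilde\varphi(z)+\gamma\,((z-1)^+)^d+O(|z-1|^{d+1}),$$

with $\tilde\varphi$ smooth, $\gamma\ne0$ and $d\ge1$. Each stage of the scheme with limiter $\tilde\varphi$ has first differences $\delta b_1+O(\delta^2)$ and second differences $\delta^2b_2+O(\delta^3)$. On these stages, replacing $\tilde\varphi$ by $\varphi$ changes every interface value in the stencil by

$$\delta^{d+1}D+O(\delta^{d+2}),\qquad D=\tfrac12\gamma\,(b_2^+)^d\,b_1^{1-d}.$$

The leading term cancels in flux differences. By induction and the Lipschitz continuity of $\sigma$, the stages of the two schemes differ by $O(\delta^{d+2})$. Hence

$$e_\delta=\tilde e_\delta+\nu D\,\delta^{d+1}+O(\delta^{d+2}).$$

The coefficient of $\delta^{d+1}$ is continuous but not smooth in $b_2$, so it is not identically zero. Thus (A3) holds with $2\le r\le d+1$. In particular, $r=2$ when $d=1$. ∎
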